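# Query phase transitions of Gaussian tensor matching

Claude

*Autonomous unpublished manuscript*

This note asks how many entries of two correlated Gaussian tensors must be read in order to match them. The MLE studied in Hu (2022) reads all of them. However, a super-symmetric tensor of order $m$ contains a tensor of each lower order, formed by its entries with repeated indices. These smaller tensors are cheaper to match but need more correlation. We show that this trade-off makes the optimal number of queries jump by a power of $n$ at $m-2$ different levels of the correlation $\rho$.

For example, take $m=3$ and $\rho^2=n^{-a}$. The optimal number of adaptive queries is $n^{1+a+o(1)}$ for $0<a<1$ and $n^{3/2+3a/4+o(1)}$ for $1<a<2$, so the exponent jumps from $2$ to $9/4$. We determine the exponent for every fixed $m\ge2$ and every non-integer $a\in(0,m-1)$. Two rounds of queries attain it, and one round is polynomially worse. The main work is a lower bound against all adaptive algorithms. Throughout, $\rho$ is known and running time is unrestricted.

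## 1 Preliminaries

**Model and layers.** Fix $m\ge2$. Constants $C,c>0$ depend only on $m$, and $n$ is large. An *edge* is a multiset $\omega$ of $m$ points of $[n]$, and $\pi\omega$ is its image under a permutation $\pi$. Super-symmetric tensors are indexed by edges. In the model $pHCWM_{n,m}(\pi^*,\rho)$ of Hu (2022), the pairs $(\mathcal A_{\pi^*\omega},\mathcal B_\omega)$ are independent, and each consists of two standard normals that are jointly Gaussian with correlation $\rho>0$. We take $\pi^*$ uniform and $\rho^2\le1/2$. A pair $(i,\pi^*(i))$ is called *true*.

*Layer* $j$ is the set $\Omega_j$ of edges with exactly $j$ distinct points. Any $d$ points support at most $Cd^j$ edges of $\Omega_j$, and each point lies in at most $Cn^{j-1}$ of them. If $\omega\in\Omega_j$ and $\pi$ is uniform, then $\pi\omega$ takes any given value with probability at most $1/\binom nj$.

**Queries.** A query reveals one entry of $\mathcal A$ or $\mathcal B$. Algorithms may be randomized. An adaptive algorithm may choose each query using the earlier answers, while a non-adaptive one chooses all its queries in advance. Let $Q_{\rm ad}$ and $Q_{\rm na}$ be the smallest worst-case numbers of queries with which such algorithms output $\pi^*$ with probability at least $1/2$. For $2\le r\le m$, put

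$$k_r=\Big(\frac{\log n}{\rho^2}\Big)^{1/(r-1)},\qquad q_r=(nk_r)^{r/2},\qquad q_r'=n\,(nk_r)^{(r-1)/2}.$$

**Theorem 1** (Query exponents). *Let $2\le r\le m$ and $\rho^2=n^{-a+o(1)}$, where $a\in(r-2,r-1)$ is fixed. Then*

$$Q_{\rm ad}=n^{\frac r2\left(1+\frac a{r-1}\right)+o(1)},\qquad Q_{\rm na}=n^{\frac{r+1+a}2+o(1)}.$$

The upper bounds are Theorem 2, and the lower bounds are Theorems 3 and 4. In this range they determine $Q_{\rm na}$ up to a constant and $Q_{\rm ad}$ up to a factor $C(\log n)^{11}$. They also confine each jump to a polylogarithmic window. For $2\le r<m$,

$$Q_{\rm ad}\le Cn^r\ \text{ at }\ \rho^2=\frac{C_0\log n}{n^{r-1}},\qquad Q_{\rm ad}\ge\frac{n^{r+\frac{r-1}{2r}}}{(\log n)^{11}}\ \text{ at }\ \rho^2=\frac{(\log n)^{-14}}{n^{r-1}}.$$

We do not determine the behavior inside these windows.

**Earlier work.** For $m=2$ with full observation, Ganassali (2020) and Wu, Xu and Yu (2022) found the sharp recovery threshold. The closest work is Huang and Yang (2025). For $m=2$ and $\rho$ bounded away from $1$, they show that detecting correlation from two random induced subgraphs on $s$ vertices becomes possible at $s^2\asymp n\log n/\rho^2$. Huang and Yang (2026) treat Erdős–Rényi graphs, and Huang, Song and Yang (2024) align partially correlated graphs. These results concern graphs observed through a design fixed in advance. Adaptive queries were studied for planted cliques and dense subgraphs by Rácz and Schiffer (2020) and Huleihel, Mazumdar and Pal (2021). From them we take the idea of counting the queries that hit the planted structure.

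## 2 Positive phase transition result

**Theorem 2** (Achievability). *Let $2\le r\le m$ and $\rho^2\ge C_0\log n/n^{r-1}$, where $C_0$ is a large enough constant. Then $\pi^*$ can be recovered with probability $1-o(1)$ from $Cq_r$ queries made in two rounds, or from $Cq_r'$ non-adaptive queries.*

The first round applies the scan statistic of Huang and Yang (2025) to layer $r$. The second is seeded matching, in the spirit of Korula and Lattanzi (2014).

*Proof of Theorem 2.* For an $r$-set $e$, let $A_e$ be the sum of the entries of $\mathcal A$ with support $e$, normalized to have variance $1$. Define $B_e$ likewise. Each costs at most $2^m$ queries, and the pairs $(A_{\pi^*e},B_e)$ are independent with correlation $\rho$.

Let $k=\lceil C_1k_r\rceil$ for a large constant $C_1$, and let $s=\lceil\sqrt{2nk}\rceil$. Then $k\to\infty$ and

$$\log n\le\rho^2k^{r-1}/C_1. \tag{1}$$

If $C_0$ is large in terms of $C_1$, then $5s\le n$. Fix disjoint $s$-sets $T_1,\dots,T_5$, and draw disjoint $s$-sets $S_1,\dots,S_5$ uniformly. We run the following procedure in parallel on the five pairs $(S,T)=(S_j,T_j)$. The size of $\pi^*(T)\cap S$ is hypergeometric with mean at least $2k$, so it is at least $k$ with probability $1-o(1)$. Condition on such $\pi^*$ and $S$.

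*Round 1.* Read $A_e$ for $e\subset S$ and $B_e$ for $e\subset T$. Among all injections $\sigma:U\to S$ with $U\subset T$ and $|U|=k$, choose one that maximizes

$$W(\sigma)=\sum_{e\subset U}B_eA_{\sigma e}.$$

There are at most $n^{2k}$ candidates. By (1) and Proposition 1 with $x=3k\log n$, with probability $1-o(1)$ every $W(\sigma)$ is within $C\rho k^r/\sqrt{C_1}$ of its mean.

Some candidate is a restriction of $\pi^*$ and has mean $\rho\binom kr$. Suppose instead that $\sigma$ has at most $k/2$ true pairs. If $\sigma e=\pi^*e$ and $e$ contains a point $i$ with $\sigma(i)\ne\pi^*(i)$, then $e$ also contains the different point $(\pi^*)^{-1}\sigma(i)$. There are at most $k^{r-1}$ such exchange edges, so

$$\mathbb EW(\sigma)\le\rho\Big(2^{-r}\binom kr+k^{r-1}\Big).$$

For large $C_1$, the maximizer $\hat\sigma:U\to S$ therefore has more than $k/2$ true pairs.

*Round 2.* Let $f$ range over the $(r-1)$-subsets of $U$. For $i\notin T$ and $v\notin S$, read the entries needed to compute

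$$W_{iv}=\frac{\sum_fB_{f\cup\{i\}}A_{\hat\sigma f\cup\{v\}}}{\big(\sum_fA_{\hat\sigma f\cup\{v\}}^2\big)^{1/2}}.$$

The procedure votes to match $i$ with the $v$ that maximizes $W_{iv}$.

Suppose $i\notin T$ and $\pi^*(i)\notin S$. Round 1 of this procedure touched none of the pairs $(A_{\pi^*e},B_e)$ with $i\in e$. If $v\neq\pi^*(i)$, condition on all the other pairs. They determine $\hat\sigma$ and every $A$-entry in $W_{iv}$, so $W_{iv}\sim N(0,1)$. With probability $1-o(1)$, all these scores are at most $\sqrt{6\log n}$.

If $v=\pi^*(i)$, then $W_{iv}$ involves only the untouched pairs. Given round 1, its numerator has mean at least $\rho\binom{\lceil k/2\rceil}{r-1}$. Apply Proposition 1 with $x=3\log n$. With probability $1-O(n^{-3})$, the numerator is at least $c\rho k^{r-1}$ and the denominator is at most $Ck^{(r-1)/2}$. By (1), $W_{iv}\ge c\sqrt{C_1\log n}$, so the vote for $i$ is correct when $C_1$ is large.

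Each $i$ lies in at most one $T_j$, and $\pi^*(i)$ lies in at most one $S_j$. Hence, with probability $1-o(1)$, every $i$ receives at least three correct votes out of at most five, and the majority recovers $\pi^*$.

The cost is $C(s^r+nk^{r-1})\le Cq_r$, because $k\le n$. For the non-adaptive version, read in advance every $A_e$ with at least $r-1$ points in some $S_j$ and every $B_e$ with at least $r-1$ points in some $T_j$. This covers both rounds and costs $Cns^{r-1}\le Cq_r'$. $\square$

## 3 Negative phase transition results

Call $\mathcal A_{\pi\omega}$ and $\mathcal B_\omega$ *$\pi$-partners*. A query is a *$\pi$-collision* if its $\pi$-partner has already been read. Write $\gamma=N(0,1)$, and let $\mathbb P_0$ be the law of the answers when the two tensors are independent. By conditioning on its internal randomness, we may assume that an algorithm is deterministic and never repeats a query. Under $\mathbb P_0$ its answers are then i.i.d. with law $\gamma$.

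**Theorem 3** (Entropy bounds). *We have $Q_{\rm ad}\ge cq_2$. If $2\le r\le m$ and $\rho^2\le c_0\log n/n^{r-2}$ for a small enough constant $c_0$, then $Q_{\rm na}\ge cq_r'$.*

*Proof of Theorem 3.* By Fano's inequality, success requires mutual information at least $cn\log n$ between $\pi^*$ and the answers. This information is at most the average over $\pi^*$ of the Kullback–Leibler divergence of the answers from $\mathbb P_0$. In the chain rule only $\pi^*$-collisions contribute. A collision whose partner has value $x$ contributes

$$\mathrm{KL}\big(N(\rho x,1-\rho^2)\,\|\,\gamma\big)\le\rho^2(x^2+1)/2.$$

The partners are answers to distinct non-colliding queries, and each such answer has conditional law $\gamma$. So $Q$ adaptive queries give information at most $\rho^2Q$, which proves the first claim.

For non-adaptive queries, the expected number of collisions is at most $Cn^{r-1}$ in the layers below $r$ and at most $CQ^2/n^r$ in the others. The information is then at most $C\rho^2(n^{r-1}+Q^2/n^r)$. This forces $Q^2\ge cn^{r+1}\log n/\rho^2=c(q_r')^2$. $\square$

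The last count does not apply to adaptive algorithms, which can create many collisions once they know some true pairs. We have to show that the first true pairs cannot be found.

**Theorem 4** (Adaptive impossibility). *Let $3\le r\le m$ and*

$$n^{1-r}\le\rho^2\le n^{2-r}(\log n)^{-14}.$$

*Consider any adaptive algorithm that makes at most $Q\le q_r(\log n)^{-11}$ queries. The law of its answers is within total variation distance $o(1)$ of $\mathbb P_0$. For every $z>0$, its output permutation contains at least $z$ true pairs with probability at most $2/z+o(1)$. Both error terms are uniform over algorithms.*

*Proof of Theorem 4.* By Proposition 2, at a cost of $o(1)$ in total variation, we may give each pair of true partners the density $1+\kappa(x,y)$ with respect to $\gamma\otimes\gamma$. Here $\kappa$ is symmetric, has mean zero in each variable, and satisfies $|\kappa|\le\theta:=C_2\rho\log n$. Set

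$$\ell=\log n,\qquad\eta=\ell^{-11},\qquad M=\big\lfloor(\eta/\theta^2)^{r/(r-1)}\big\rfloor.$$

We have $M\ge ck_r^r\ell^{-21}$ and $Q^2/n^r\le k_r^r\ell^{-22}$. Together with the assumptions on $\rho$, this gives

$$\theta^2n^{r-2}\le\eta,\qquad\theta^2M^{1-1/r}\le\eta,\qquad n\le M\le n^r,\qquad Q^2/n^r=o(M). \tag{2}$$

Since $r\ge3$, it follows that

$$\theta^3M\le\eta,\qquad\theta^4(M+n^{r-1})\le2\eta^2,\qquad\theta^2M/n\le\eta. \tag{3}$$

Call the layers below $r$ *low* and those above $r$ *high*. We let the algorithm begin by reading, free of charge, all low entries of $\mathcal A$ and then all low entries of $\mathcal B$. After that it makes exactly $Q$ further queries. Denote all the answers by $y_1,\dots,y_N$, where $N\le Cn^m$.

The plan is to switch off the correlation after too many collisions, and to stop as soon as any partial matching looks noticeably more likely than it did at the start. We then show that neither event is likely to occur. We use the following notions.

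1. A $\pi$-collision is *active* if it is low, or is among the first $M$ $\pi$-collisions in layer $r$, or is among the first $\lfloor M/n\rfloor$ high $\pi$-collisions.
2. $\xi_t(\pi)\in L^2(\gamma)$ equals $\kappa(x,\cdot)$ if query $t$ is an active $\pi$-collision whose partner has value $x$, and equals $0$ otherwise. It is determined by $\pi$ and $y_1,\dots,y_{t-1}$.
3. $\Lambda_t(\pi)=\prod_{u\le t}\big(1+\xi_u(\pi)(y_u)\big)$. This is a positive $\mathbb P_0$-martingale with mean $1$.
4. For a partial injection $\alpha$ of $[n]$ with $|\alpha|\ge0$ pairs, $\mu_\alpha$ is the uniform law on the permutations extending $\alpha$, and $L_t^\alpha=\int\Lambda_t\,d\mu_\alpha$.
5. $\mathrm{Bad}$ is the event that $\log L_t^\alpha>(|\alpha|+1)/\ell$ for some $\alpha$ and some $t\le N$. Let $\tau$ be the first such $t$, with $\tau=N$ outside $\mathrm{Bad}$. Write $y=(y_1,\dots,y_\tau)$, $\Lambda=\Lambda_\tau$ and $L^\alpha=L_\tau^\alpha$.
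6. $R(\pi,\pi')=\sum_{t\le\tau}\langle\xi_t(\pi),\xi_t(\pi')\rangle$, with the inner product of $L^2(\gamma)$.
7. Under $\mathbb P^\alpha$, the sequence $y$ has density $L^\alpha$ with respect to $\mathbb P_0$. Given $y$, the permutations $\pi_1,\pi_2,\dots$ are i.i.d. from the posterior $\Lambda\,d\mu_\alpha/L^\alpha$.

The stopping rule keeps the posterior spread, in the sense used by Frankston et al. (2021). One step multiplies $\Lambda_t$ by at most $2$, so

$$L^\alpha\le2e^{(|\alpha|+1)/\ell}\quad\text{for all }\alpha. \tag{4}$$

From (4), Proposition 4 deduces the key estimate

$$\|R(\pi_1,\pi_2)\|_{L^p(\mathbb P^\alpha)}\le C\ell^5\eta p\quad\text{for all }\alpha\text{ and all even }p>|\alpha|. \tag{5}$$

*Step 1: Bad is unlikely.* Let $\lambda=\lceil\ell^3\rceil$, so that $\lambda\theta\le1$, and fix $\pi_1,\dots,\pi_\lambda$. Expand the product below. The linear terms integrate to zero, and Proposition 2 bounds the cubic terms. This gives

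$$\int\prod_{i\le\lambda}\big(1+\xi_t(\pi_i)\big)\,d\gamma\le\exp\Big(\sum_{i<j}\langle\xi_t(\pi_i),\xi_t(\pi_j)\rangle+C\lambda^4\theta^4\Big).$$

The error term is needed only when some $\xi_t(\pi_i)$ is nonzero, which happens at most $C\lambda(M+n^{r-1})$ times. By (3), the errors sum to at most $C\lambda^5\eta^2\le1$. Dividing $\prod_i\Lambda_t(\pi_i)$ by the product of these integrals up to time $t$ gives a $\mathbb P_0$-martingale with mean $1$. Therefore

$$\mathbb E_0\Big[\prod_{i\le\lambda}\Lambda(\pi_i)\,e^{-\sum_{i<j}R(\pi_i,\pi_j)}\Big]\le e.$$

Integrating over $\mu_\alpha^{\otimes\lambda}$ gives

$$\mathbb E^\alpha\Big[(L^\alpha)^{\lambda-1}e^{-\sum_{i<j}R(\pi_i,\pi_j)}\Big]\le e. \tag{6}$$

Let $p$ be the smallest even integer that is at least $4(|\alpha|+1)\ell$. Apply Markov's inequality to (5) and (6). Outside an event of $\mathbb P^\alpha$-probability at most $(e+\lambda^2)e^{-p}$,

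$$\log L^\alpha\le\frac{p+C\lambda^2\ell^5\eta p}{\lambda-1}\le\frac{C(|\alpha|+1)}{\ell^2}<\frac{|\alpha|+1}{\ell}.$$

On the event $\{L^\alpha>1\}$ we have $\mathbb P_0\le\mathbb P^\alpha$, and there are at most $n^{2d}$ partial injections with $d$ pairs. Hence

$$\mathbb P_0(\mathrm{Bad})\le\sum_{d\ge0}n^{2d}(e+\lambda^2)n^{-4(d+1)}=o(1).$$

*Step 2: returning to the original model.* Let $\tilde{\mathbb P}$ be the law of $(\pi^*,y_1,\dots,y_N)$ with density $\Lambda_N(\pi^*)$ with respect to $\mu_\emptyset\otimes\mathbb P_0$. By (4),

$$\tilde{\mathbb P}(\mathrm{Bad})=\mathbb E_0[L^\emptyset\mathbf 1_{\mathrm{Bad}}]=o(1).$$

For $\omega,\omega'\in\Omega_j$, the event $\{\pi\omega=\omega'\}$ is a disjoint union of events $\{\pi\supset\alpha\}$ with $|\alpha|=j$. So outside $\mathrm{Bad}$,

$$\int\mathbf 1\{\pi\omega=\omega'\}\Lambda_N(\pi)\,d\mu_\emptyset(\pi)\le2\Big/\binom nj.$$

For $j\ge r$, sum this over the at most $Q^2$ pairs for which $\mathcal B_\omega$ and $\mathcal A_{\omega'}$ were read, and integrate over $\mathbb P_0$. By (2), the $\tilde{\mathbb P}$-expected number of $\pi^*$-collisions outside $\mathrm{Bad}$ is $o(M)$ in layer $r$ and $o(M/n)$ in the high layers. Thus all $\pi^*$-collisions are active with $\tilde{\mathbb P}$-probability $1-o(1)$. On that event $\Lambda_N(\pi^*)$ equals the density of the model in which no correlation is switched off. So $\tilde{\mathbb P}$ is within $o(1)$ of the true joint law in total variation.

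It remains to prove both claims under $\tilde{\mathbb P}$. The distance of the answers from $\mathbb P_0$ is

$$\tilde{\mathbb E}\,(1-1/L_N^\emptyset)_+\le1/\ell+\tilde{\mathbb P}(\mathrm{Bad})=o(1).$$

If $X$ is the number of true pairs in the output $\hat\pi$, then

$$\tilde{\mathbb E}[X\mathbf 1_{\mathrm{Bad}^c}]=\frac1n\sum_{i=1}^n\mathbb E_0\big[L_N^{\{i\mapsto\hat\pi(i)\}}\mathbf 1_{\mathrm{Bad}^c}\big]\le e^{2/\ell}\le2.$$

Markov's inequality completes the proof. $\square$

## 4 Useful Propositions

Proposition 1 uses the notation of Section 2. Propositions 3 and 4 use the setting of the proof of Theorem 4, up to and including (4).

**Proposition 1** (Concentration of scores). *Let $g$ be an injection from a family $F$ of $r$-sets into the $r$-sets. Given $\pi^*$, the sum $\sum_{e\in F}B_eA_{g(e)}$ has mean $\rho\,|\{e\in F:g(e)=\pi^*e\}|$. It is within $C(\sqrt{|F|x}+x)$ of its mean with probability at least $1-2e^{-x}$. The same deviation bound holds for $\sum_{e\in F}A_{g(e)}^2$.*

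*Proof of Proposition 1.* The formula for the mean follows from the independence of different pairs. For a standard Gaussian vector $Z$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$|Z^\top HZ-\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x)$$

with probability at least $1-2e^{-x}$. We can write $(B_e)_{e\in F}=H_1Z$ and $(A_{g(e)})_{e\in F}=H_2Z$, where $H_1$ and $H_2$ each have orthonormal rows. Both $H_1^\top H_2$ and $H_2^\top H_2$ have operator norm at most $1$ and rank at most $|F|$. $\square$

**Proposition 2** (A bounded kernel). *Suppose $\rho\log n\to0$. There are a constant $C_2\ge1$ and a symmetric function $\kappa$, with $\gamma$-mean zero in each variable, such that $|\kappa|\le\theta=C_2\rho\log n$ and*

$$\Big|\int\kappa(x_1,y)\kappa(x_2,y)\kappa(x_3,y)\,d\gamma(y)\Big|\le C\theta^4\quad\text{for all }x_1,x_2,x_3.$$

*Giving every pair of true partners the density $1+\kappa$ with respect to $\gamma\otimes\gamma$ changes the law of $(\pi^*,\mathcal A,\mathcal B)$ by $O(1/n)$ in total variation.*

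*Proof of Proposition 2.* The density of a correlated pair with respect to $\gamma\otimes\gamma$ is

$$K(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}\Big).$$

Let $b^2=2(m+1)\log n$, $\bar x=x\mathbf 1\{|x|\le b\}$ and $\kappa_0=(K-1)\mathbf 1\{|x|,|y|\le b\}$. Then $\kappa_0=\rho\bar x\bar y+O(\rho^2b^4)$ uniformly, and $\|\kappa_0-(K-1)\|_{L^1}\le Cn^{-m-1}$.

Obtain $\kappa$ from $\kappa_0$ by centering in $x$ and then in $y$. This operation has norm at most $4$ on $L^1$ and on $L^\infty$, and it fixes both $K-1$ and $\bar x\bar y$. So $\kappa$ satisfies the same two estimates. The first gives the bound on $|\kappa|$. It also gives the bound on triple products, since $\int\bar y^3d\gamma=0$. Summing the second over the at most $n^m$ pairs gives the last claim. $\square$

From now on, fix $\alpha$ and an even integer $p>|\alpha|$. Write $L=L^\alpha$, and let $\|\cdot\|_p$ be the norm of $L^p(\mathbb P^\alpha)$. Note that $\mathbb E^\alpha[1/L]=1$. Define

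$$F_j=|\{\omega\in\Omega_j:\pi_1\omega=\pi_2\omega\}|,$$

$$Y=|\{\omega\in\Omega_r:\mathcal A_{\pi_1\omega}\text{ and }\mathcal A_{\pi_2\omega}\text{ are both read by time }\tau\}|.$$

Define $Y'$ in the same way from $\mathcal B_{\pi_1^{-1}\omega}$ and $\mathcal B_{\pi_2^{-1}\omega}$.

**Proposition 3** (Overlap of two posterior samples). *We have*

$$\|F_j\|_p\le C\min(p^j,\,pn^{j-1}),\qquad\|Y\|_p+\|Y'\|_p\le C(M+pn^{r-1}).$$

*Proof of Proposition 3.* Let $f$ be one of these counts. Given $y$, the function $f^{2p}$ is a nonnegative combination of indicators $\mathbf 1\{\pi_1\supset\beta,\ \pi_2\supset\beta'\}$ with $|\beta|,|\beta'|\le2mp$. If $\beta$ is compatible with $\alpha$, the posterior probability of $\{\pi\supset\beta\}$ is

$$\mu_\alpha(\pi\supset\beta)\,L^{\alpha\cup\beta}/L,$$

and otherwise it is zero. By (4), $L^{\alpha\cup\beta}\le e^p$. Therefore

$$\mathbb E^\alpha[f^p\mid y]\le\mathbb E^\alpha[f^{2p}\mid y]^{1/2}\le\frac{e^p}{L}\Big(\int f^{2p}d\mu_\alpha^{\otimes2}\Big)^{1/2}.$$

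Taking expectations gives $\|f\|_p\le e\sup_y\|f\|_{L^{2p}(\mu_\alpha^{\otimes2})}$. So we may fix $y$ and draw $\pi_1,\pi_2$ independently from $\mu_\alpha$.

The permutation $\pi_1^{-1}\pi_2$ is then the identity on the domain of $\alpha$ and uniform on the remaining points. Let $J$ be the number of points in its cycles of length at most $m$. The support of an edge counted by $F_j$ is a union of such cycles, so $F_j\le CJ^j$. The number $X_i$ of $i$-cycles of a uniform permutation satisfies $\mathbb E\binom{X_i}d\le1/d!$ for every $d$, and hence $\mathbb E2^{X_i}\le e$. Thus the $L^q$ norm of $J$ is at most $|\alpha|+Cq$ for all $q\ge1$. Together with $J\le n$, this gives both bounds on $F_j$.

Next let $E\subset\Omega_r$ be the set of edges read in $\mathcal A$, so that $|E|\le Q$. Fix $\pi_1$ and write

$$Y=\sum_{\omega\in\pi_1^{-1}E}\mathbf 1\{\pi_2\omega\in E\}.$$

If $(2r+1)p>n/2$, then $Y\le Cn^r\le Cpn^{r-1}$. Otherwise, condition on the values of $\pi_2$ on the supports of any $i<2p$ edges of $\Omega_r$. Including the domain of $\alpha$, at most $(2r+1)p$ points now have known images. At most $Cpn^{r-1}$ edges meet these points, and each other edge lands in $E$ with probability at most $CQ/n^r$. By (2), the conditional mean of $Y$ is at most $C(M+pn^{r-1})$. Expanding $Y^i$ gives $\mathbb EY^{i+1}\le C(M+pn^{r-1})\mathbb EY^i$ for $i<2p$, which bounds $Y$. The same argument applied to the inverse permutations bounds $Y'$. $\square$

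**Proposition 4** (Moments of $R$). *With $R=R(\pi_1,\pi_2)$, we have $\|R\|_p\le C\ell^5\eta p$.*

The terms of $R$ need not cancel for a given pair of permutations, because the algorithm selects them after seeing the partners' values. We remove this selection by comparing two Gram kernels, using the dyadic decomposition from the Rademacher–Menshov inequality.

*Proof of Proposition 4.* Write $R=R_{\rm low}+R_{\mathcal B}+R_{\mathcal A}+R_{\rm high}$ according to whether query $t$ is low, is in layer $r$ of $\mathcal B$, is in layer $r$ of $\mathcal A$, or is high. By (3), $|R_{\rm high}|\le\theta^2M/n\le\eta$. We show that each of the other three parts has norm at most

$$C\ell^5\eta p+C\ell^3\eta\|R\|_p. \tag{7}$$

This suffices, because $R$ is bounded and $\ell^3\eta\to0$. We start with $R_{\mathcal B}$.

*Step 1: removing the selection.* Fix $y$. If $\mathcal A_\omega$ is read by time $\tau$, let $u(\omega)$ be the time at which it is read and let $\phi_\omega=\kappa(\mathcal A_\omega,\cdot)$. Otherwise put $u(\omega)=\infty$ and $\phi_\omega=0$. Let $\zeta(\pi)$ be the time of the $M$-th $\pi$-collision in layer $r$, or $\tau$ if there are fewer than $M$ by time $\tau$. If $\omega\in\Omega_r$ and $\mathcal B_\omega$ is read at time $t\le\tau$, then

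$$\xi_t(\pi)=\mathbf 1\{u(\pi\omega)<t\}\,\mathbf 1\{\zeta(\pi)\ge t\}\,\phi_{\pi\omega}. \tag{8}$$

Choose an integer $h\le C\ell$ with $2^{h-1}\ge N$, and let $I,I'$ range over the dyadic subintervals of $\{1,\dots,2^{h-1}\}$. In a direct sum of copies of $L^2(\gamma)$, define

$$\Xi(\pi)=\Big(\mathbf 1\{u(\pi\omega)\in I\}\,\mathbf 1\{\zeta(\pi)\in I'\}\,\phi_{\pi\omega}\Big)_{\omega\in\Omega_r,\,I,\,I'}.$$

Each of $[1,t-1]$ and $[t,2^{h-1}]$ is a disjoint union of at most $h$ dyadic intervals. So each function (8) is a sum of at most $h^2$ coordinates of $\Xi(\pi)$, and different times $t$ use different edges $\omega$. The vector of all the functions (8) therefore equals $\Gamma\Xi(\pi)$, where the linear map $\Gamma$ depends only on $y$ and satisfies $\|\Gamma\|\le h$.

For i.i.d. bounded random vectors $X,X'$ in a Hilbert space, $\mathbb E\langle X,X'\rangle^p=\|\mathbb EX^{\otimes p}\|^2$. Given $y$, the permutations $\pi_1,\pi_2$ are i.i.d. Since $\|\Gamma^{\otimes p}\|\le h^p$, we get

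$$\mathbb E^\alpha[R_{\mathcal B}^p\mid y]\le h^{2p}\,\mathbb E^\alpha\big[\langle\Xi(\pi_1),\Xi(\pi_2)\rangle^p\mid y\big].$$

Let $w(t,t')\le h$ be the number of dyadic intervals containing both $t$ and $t'$. The inner product on the right equals $w(\zeta(\pi_1),\zeta(\pi_2))\,G$, where

$$G=\sum_{\omega\in\Omega_r}w\big(u(\pi_1\omega),u(\pi_2\omega)\big)\,\langle\phi_{\pi_1\omega},\phi_{\pi_2\omega}\rangle.$$

As $p$ is even, $\|R_{\mathcal B}\|_p\le h^3\|G\|_p$. The sum $G$ runs over all $\omega\in\Omega_r$, whether or not $\mathcal B_\omega$ was read.

*Step 2: a martingale.* Now fix $\pi_1,\pi_2$ and let $y$ vary. The terms of $G$ with $\pi_1\omega=\pi_2\omega$ contribute at most $h\theta^2F_r$. Assign every other term whose two entries are both read to the later of the two reading times. At most two terms are assigned to a given time $t$. Which terms these are, and their weights, are known before $y_t$ is revealed. Their sum is thus $\delta_t(y_t)$ for a predictable function $\delta_t$ with

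$$|\delta_t|\le2h\theta^2,\qquad\int\delta_t\,d\gamma=0.$$

The second property holds because $\kappa$ is centered in its first variable. The function $\delta_t$ is nonzero for at most $Y$ values of $t$, all of which are queries in layer $r$.

Let $\mathbb P_{\pi_1,\pi_2}$ be the law under which $y_t$, given the past, has $\gamma$-density

$$\frac{(1+\xi_t(\pi_1))(1+\xi_t(\pi_2))}{1+\langle\xi_t(\pi_1),\xi_t(\pi_2)\rangle}.$$

This density is $1+O(\theta)$, and it differs from $1$ for at most $2M$ queries in layer $r$. So under this law, the conditional means of the $\delta_t(y_t)$ have total absolute value at most $Ch\theta^3M\le Ch\eta$. Let $D$ be the sum over $t\le\tau$ of the $\delta_t(y_t)$ minus these conditional means. Then

$$|G|\le h\theta^2F_r+Ch\eta+|D|. \tag{9}$$

Put $V=4h^2\theta^4Y$. Applying Hoeffding's lemma at each step gives

$$\mathbb E_{\pi_1,\pi_2}\exp\Big(\pm\frac D\eta-\frac V{2\eta^2}\Big)\le1.$$

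*Step 3: changing the measure.* Compare $\mathbb P^\alpha$ with the law that draws $(\pi_1,\pi_2)$ from $\mu_\alpha^{\otimes2}$ and then $y$ from $\mathbb P_{\pi_1,\pi_2}$. The density of the first with respect to the second is

$$\frac1L\prod_{t\le\tau}\big(1+\langle\xi_t(\pi_1),\xi_t(\pi_2)\rangle\big)\le\frac{e^R}L.$$

Hence $\mathbb E^\alpha e^Z\le1$ for each of the three variables

$$Z=\pm\frac D\eta-\frac V{2\eta^2}-R+\log L,\qquad Z=-\log L.$$

Each of them has $\mathbb P^\alpha(Z>x)\le e^{-x}$, so its positive part has $L^p$ norm at most $p$. By Proposition 3 and (3), $\|V\|_p\le Ch^2\eta^2p$. It follows that

$$\|D\|_p\le\frac{\|V\|_p}{2\eta}+\eta\|R\|_p+3\eta p\le Ch^2\eta p+\eta\|R\|_p.$$

Combining this with (9) and Proposition 3,

$$\|R_{\mathcal B}\|_p\le Ch^4\theta^2p^r+Ch^5\eta p+h^3\eta\|R\|_p.$$

If $p^r\le M$, then $\theta^2p^r\le\theta^2M^{1-1/r}p\le\eta p$ by (2), and (7) follows. If $p^r>M$, then (7) follows from the direct bound $|R_{\mathcal B}|\le\theta^2M\le\eta M^{1/r}\le\eta p$.

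*Step 4: the other parts.* For $R_{\mathcal A}$, exchange the roles of the two tensors, invert the permutations, and use $Y'$ in place of $Y$.

For $R_{\rm low}$, recall that the low entries of $\mathcal A$ are read first, so only queries to $\mathcal B$ contribute. Repeat Steps 1–3 with the low edges in place of $\Omega_r$ and with $\zeta\equiv\tau$. The functions $\delta_t$ are now nonzero only while the low entries of $\mathcal A$ are being read. No collision occurs during that period, so the conditional means in Step 2 vanish. The count $Y$ is replaced by the number of low edges, which is at most $Cn^{r-1}$, so again $\|V\|_p\le Ch^2\eta^2p$. Finally, by Proposition 3 and (2), the terms of $G$ with $\pi_1\omega=\pi_2\omega$ have total norm at most

$$h\theta^2\sum_{j<r}\|F_j\|_p\le Ch\theta^2n^{r-2}p\le Ch\eta p.$$

This gives (7) for $R_{\rm low}$. $\square$
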